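\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tl}{\widetilde{\ell}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Non-Stochastic Multi-Player Multi-Armed Bandits:\\
Optimal Rate Against Adversaries With Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-stochastic multi-player bandits in which the players have neither a communication channel nor shared randomness. The known $\sqrt T$-regret guarantees for this problem require an oblivious adversary, while an unrestricted adaptive adversary forces linear regret. We determine what happens in between. Suppose that the adversary sees all actions and carries $S$ bits from one round to the next. Then the minimax regret of two players on $K$ arms with collision information is $\Theta(\min\{T,\sqrt{KT}+S\})$, with no logarithmic factor, and the same holds for any fixed number of players. Without collision information we obtain regret $\widetilde O(m^{3/2}\sqrt{KT}+mK^2S+m^3K^2)$ for $m$ players. In both models, obliviousness can therefore be relaxed to about $\sqrt T$ bits of memory, and no further.
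\end{abstract}

\section{Introduction}

This paper is about the multi-player form of the adversarial bandit problem \citep{ACFS02}. In the centralized form, a single agent picks $m$ out of $K$ arms in each of $T$ rounds. She pays and observes the losses that an adversary has placed on these arms, and she is compared with the best fixed set of $m$ arms. For $K\ge 2m$ and large $T$ the optimal regret has order $\sqrt{mKT}$ \citep{ABL14}. General background can be found in \citet{LS20}.

In the decentralized form, each of $m$ players picks one arm and sees only her own loss. Players who pick the same arm all pay the maximal loss, and they may or may not be told that they collided. The model comes from cognitive radio \citep{LJP08,LZ10}, and \citet{BP24} survey it. For non-stochastic losses with collision information, \citet{ALK20} obtained regret $T^{2/3}$. The main theorem of \citet{BLPS20} improved this to $O(K^2\sqrt{T\log K\log T})$ for two players. The same paper proved a $T^{1-1/(2m)}$ bound without collision information, a model also studied by \citet{SS21}. The strongest result we know of is due to \citet{Gan26}, who obtains $O(m^{3/2}\sqrt{KT}\log^2(KmT))$ for any number of players, even without collision information.

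All of these bounds assume that the losses are fixed before the game. Some assumption is needed, since \citet{BLPS20} showed that an adaptive adversary forces linear regret. Obliviousness, however, excludes even a jammer that reacts to the previous round. The existing strategies really depend on it, because they keep all players but one in place for long stretches. With two players and three arms, an adversary who puts loss $1$ on the previous arm of a rarely moving player, and loss $0$ elsewhere, causes regret at least $T/3-o(T)$. This takes two bits of memory.

We show that the cost of adaptivity is governed by the memory of the adversary. For a fixed number of players with collision information, an adversary with $S$ bits of memory can force regret of order $\min\{T,\sqrt{KT}+S\}$, and no more. The case $S=0$ sharpens the main theorem of \citet{BLPS20} to the centralized rate $\sqrt{KT}$, and it removes the logarithms from the bound of \citet{Gan26} in this feedback model. The same rate holds against every adversary with at most $\sqrt{KT}$ bits of memory. Sublinear regret is possible exactly when $S=o(T)$ (for fixed $K$). Without collision information we prove the same dependence on $T$ and $S$, up to logarithms.

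Hiding correlation from an observer with little memory is an old idea. It appears in cryptography \citep{Mau92}, in derandomization \citep{NZ96}, and in repeated games \citep{Per13,BN14}. Here the correlation to be hidden must also be learned from bandit feedback, and every bit exchanged is paid for in regret.

\section{Model and main results}

There are $m\ge2$ labeled players and $K>m$ arms. In round $t\in[T]$ the adversary chooses $\ell_t\in[0,1]^K$, and at the same time player $j$ chooses $A_{j,t}\in[K]$. Let $C_{j,t}$ be the indicator that another player chose the same arm. Player $j$ pays and observes $\max(\ell_t(A_{j,t}),C_{j,t})$. With \emph{collision information} she also observes $C_{j,t}$. Her action is a function of her own past observations and of her randomness. We use the notion of regret of \citet{BLPS20}:
\[
R_T=\max_{B\subset[K],\,|B|=m}\ \E\sum_{t=1}^T\Big(\sum_{j=1}^m\max(\ell_t(A_{j,t}),C_{j,t})-\sum_{i\in B}\ell_t(i)\Big).
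\]
Implied constants are absolute unless stated otherwise.

\subsection{Memory and randomness}

An adversary \emph{with $S$ bits of memory} has a state $W_t\in\{0,1\}^S$, initially zero, and plays according to
\[
\ell_t=F_t(W_t),\qquad W_{t+1}=U_t(W_t,A_{1,t},\dots,A_{m,t}).
\]
The maps $F_t,U_t$ are arbitrary. They may depend on the players' strategy and may be drawn at random before the game, and there is no limit on computation. Thus $S=0$ is the oblivious adversary. An adversary that recalls the last $d$ rounds needs at most $dm\lceil\log_2K\rceil$ bits, and $d=T$ gives the unrestricted \emph{adaptive} adversary. The players know $m,K,T$ and $S$.

In the results of this section the players' random sources are independent, so there is \emph{no shared randomness}. As an intermediate step, the proofs use a model with \emph{shared randomness}, where in each round all players receive a common fresh random variable that is independent of the past and of $\ell_t$.

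\subsection{With collision information}

\begin{theorem}\label{thm:with}
Suppose that the players have collision information and share no randomness. For all $2\le m<K$, $T\ge1$ and $S\ge0$, they have a strategy which guarantees
\[
R_T=O\big(m^{3/2}\sqrt{KT\log m}+mS\log m\big)
\]
against every adversary with $S$ bits of memory. For each fixed $m$, the minimax regret against this class is $\Theta(\min\{T,\sqrt{KT}+S\})$, with constants depending only on $m$.
\end{theorem}

The upper bound is proved in Section \ref{sec:with}. The second statement follows from it, the trivial bound $mT$, and Proposition \ref{prop:lower} below. We call player $1$ the \emph{leader} and the others \emph{followers}. The strategy has three parts.
\begin{enumerate}
\item The leader runs a bandit algorithm, which prescribes a probability $x_{t,i}$ of occupying each arm $i$.
\item The followers know only a coarse summary of $x_t$. They redraw their arms from it in every round, using a common pseudorandom string.
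\item Deliberate collisions carry the seed of this string, and later the updates of the summary. The adversary sees the seed but has no room to store it.
\end{enumerate}
There are two main difficulties.
\begin{enumerate}
\item We can afford only about $\sqrt T$ updates, so the summary has a relative error that does not vanish with $T$. An adaptive adversary could exploit this error in every round. We show that the leader can cancel it \emph{exactly} by her own choice of arm.
\item To avoid logarithms, an update must cost $O(1)$ bits on average, which is too little to name an arm. We arrange that the followers can always infer which arm an update refers to.
\end{enumerate}

\subsection{Without collision information}

\begin{theorem}\label{thm:without}
Suppose that the players have no collision information and share no randomness. For all $2\le m<K$, $T\ge1$ and $S\ge0$, they have a strategy which guarantees
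\[
R_T=O\big(m^{3/2}\sqrt{KT}\log(KT)+mK^2S\log(KT)+m^3K^2\log^2(KT)\big)
\]
against every adversary with $S$ bits of memory.
\end{theorem}

For fixed $m$ and $K$ this is optimal up to a factor $O(\log T)$. At $S=0$ it saves a logarithm over \citet{Gan26} for long horizons. Gan's bound has no additive term, so it is better for short ones.

The proof is in Section \ref{sec:without}, and it uses several ideas from \citet{Gan26}. A positive reward certifies that there was no collision, and so tests a random hash of a message. Delays are charged to the available reward instead of to time. A seed is delivered by first finding a short list of possible recipients and then addressing the list. Adaptivity brings two new problems.
\begin{enumerate}
\item The followers must keep moving in a coordinated way, although they decode each update at different and unknown times.
\item The adversary watches the exchange of seeds. It can impersonate a player by removing the reward from the arms that this player would have used. The real players then act on seeds chosen by the adversary, whose pseudorandom strings cannot be treated as random.
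\end{enumerate}

\subsection{A matching lower bound}

The next result is a quantitative form of the linear lower bound of \citet{BLPS20}. Its proof keeps track of the correlation that is hidden from the adversary, in the spirit of \citet{GT07}.

\begin{proposition}\label{prop:lower}
There is an absolute constant $c>0$ such that every strategy without shared randomness, even with collision information, has
\[
R_T\ge c\min\Big\{T,\ \frac{\sqrt{KT}}m+\frac S{m\log m}\Big\}
\]
against some adversary with $S$ bits of memory.
\end{proposition}

\begin{proof}
It suffices to prove the bound for each of the two summands separately.

\emph{The memory term.} Put $\bar A_{j,t}=\min(A_{j,t},m+2)$. The pair $(\bar A_t,C_t)$ takes $\beta=m\lceil\log_2(2m+4)\rceil$ bits. So for $t\le T_0=\min\{T,\lceil S/\beta\rceil\}$ the adversary can store $W_t=(\bar A_s,C_s)_{s<t}$. Let $f_i$ be the probability, given $W_t$, that exactly one player chooses arm $i$ in round $t$. The adversary sets $\ell_t(i)=0$ if $i\le m+1$ and $f_i<m/(m+1)$, and $\ell_t(i)=1$ otherwise. After round $T_0$ all losses are $1$.

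Against a uniformly random $m$-subset of $[m+1]$, the regret of round $t\le T_0$ has conditional mean
\[
\Delta_t=\sum_{i\le m+1}\Big(\frac m{m+1}-f_i\Big)_+\ \ge\ m-\sum_{i\le m+1}f_i .
\]
The right side is the conditional expected number of players who are not alone on an arm of $[m+1]$. We have $R_T\ge\sum_{t\le T_0}\E\Delta_t$.

Let $P$ be the law of $\bar A_t$ given $W_t$, let $Q$ be the product of its marginals, and put $d_t=\mathrm{KL}(P\|Q)$. We first claim that $\Delta_t+d_t$ is at least a positive absolute constant. We may assume that $\Delta_t\le1/15$. Since there are only $m$ players, some arm $i\le m+1$ is chosen by each of them with probability at most $1/2$. These probabilities sum to at least $f_i\ge 2/3-1/15=3/5$. The players can therefore be split into two groups, each with sum at least $1/10$. A collision on $i$ then has probability at least $(1-e^{-1/10})^2$ under $Q$, and at most $\Delta_t$ under $P$. Pinsker's inequality gives the claim.

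It remains to show that $\sum_t\E d_t\le\sum_t\E\Delta_t$. Let $\rho=(\rho_1,\dots,\rho_m)$ be the players' random sources. Because they are independent,
\[
\Gamma(W):=I(\rho;W)-\sum_jI(\rho_j;W)\ge0
\]
for every finite random variable $W$, and $\Gamma(W_1)=0$. The record $W_t$ determines all earlier loss vectors and collision indicators. By induction, $A_{j,t}$ is thus a function of $(\rho_j,W_t)$. The chain rule gives
\begin{align*}
\Gamma(W_t,\bar A_t)-\Gamma(W_t)&\le H(\bar A_t\mid W_t)-\sum_jH(\bar A_{j,t}\mid W_t)=-\E d_t,\\
\Gamma(W_t,\bar A_t,C_t)-\Gamma(W_t,\bar A_t)&\le H(C_t\mid W_t,\bar A_t)\le\E\Delta_t .
\end{align*}
The last step holds because $\bar A_t$ determines $C_{j,t}$ for every player on an arm of $[m+1]$. Summing over $t\le T_0$ proves the inequality, and hence $R_T=\Omega(T_0)$.

\emph{The oblivious term.} This is the argument of \citet{ACFS02}. Give loss $0$ to $m-1$ arms. There remain $K'=K-m+1\ge\max(2,K/m)$ arms. Give them independent Bernoulli losses of mean $1/2$, except for a uniformly chosen one, which has mean $1/2-\epsilon$ with $\epsilon=\min\{1/4,\sqrt{K'/(32mT)}\}$. A round costs at least $\epsilon$ unless the players occupy exactly the best set. They observe at most $mT$ losses in total. So the divergence between the game with no special arm and the actual game is at most $4\epsilon^2mT/K'$, on average over the special arm. By Pinsker's inequality, the best set is occupied in a given round with probability at most $1/K'+\sqrt{2\epsilon^2mT/K'}\le3/4$. Thus $R_T\ge\epsilon T/4$ for some choice of the special arm.
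\end{proof}

\subsection{Open problems}
\begin{enumerate}
\item Our upper and lower bounds differ by a polynomial in $m$. What is the right dependence of the memory term on the number of players?
\item Without collision information, must the coefficient of $S$ grow with $K$?
\item Our strategies need an upper bound on $S$. Can one strategy be optimal for all $S$ at once?
\item Our pseudorandom strings come from a table of size exponential in $S$, which we obtain by the probabilistic method. Is there an efficient construction with the same regret?
\end{enumerate}

\section{Proof of Theorem \ref{thm:with}}\label{sec:with}

We first work with shared randomness, and remove it in Section \ref{sec:prg}.

\begin{theorem}\label{thm:shared}
With collision information and shared randomness, there is a strategy with $R_T=O(m^{3/2}\sqrt{KT\log m})$ against every adaptive adversary.
\end{theorem}

Sections \ref{sec:notation}--\ref{sec:learner} will also be used for Theorem \ref{thm:without}.

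\subsection{Notation}\label{sec:notation}

We may assume that the adversary is deterministic and that losses lie in $\{0,1\}$. Indeed, let each player replace her observed loss by a Bernoulli variable with that mean. This is equivalent to facing an adversary that rounds each $\ell_t(i)$ at an independent uniform threshold drawn before the game. The memory and the expected regret against each set $B$ are unchanged, and we can then condition on the adversary's randomness. Let $\cN$ be the number of pairs formed by such an adversary with $S$ bits and a set $B$. Counting the maps $F_t,U_t$ gives
\begin{equation}\label{eq:count}
\log_2\cN\le K+T2^S(K+SK^m),\qquad\text{so}\qquad \log\log\cN=O(S+m\log(KT)).
\end{equation}

We write $\E_t$ for expectation given everything that happened before round $t$, which determines $\ell_t$. Put
\[
\cP=\Big\{x\in[0,1]^K:\sum_ix_i=m\Big\},\quad v(p)=p(1-p),\quad \theta(p)=\log\frac p{1-p},\quad \delta=\frac1{12m}.
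\]
The function $\theta$ acts on vectors coordinatewise. A \emph{summary} is a vector $q\in\R^K$. It represents the unique point $y(q)\in\cP\cap(0,1)^K$ for which $\theta(y(q))-q$ is a constant vector. We say that $x\in\cP$ is \emph{close} to $q$ if $\|\theta(x)-q\|_\infty\le3\delta$.

An \emph{assignment with marginals $y\in\cP$} is an exchangeable random tuple $\pi=(\pi_1,\dots,\pi_m)$ of distinct arms in which each $\pi_j$ has law $y/m$. One exists for every $y$: write $y$ as an average of indicators of $m$-sets, draw a set accordingly, and order it uniformly. We fix one such law for each $y$. For constant $y$ we take the uniform law on tuples of distinct arms.

\subsection{Correcting the followers}

\begin{lemma}\label{lem:close}
Let $x,y\in\cP\cap(0,1)^K$, and suppose that the coordinates of $\theta(x)-\theta(y)$ lie in an interval of length $\epsilon$. Then $e^{-\epsilon}\le x_i/y_i\le e^\epsilon$ for all $i$, and $y+(x-y)/\epsilon\in\cP$. If $x$ is close to $q$, this applies with $y=y(q)$ and $\epsilon=1/(2m)$.
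\end{lemma}

\begin{proof}
Since $x$ and $y$ have the same sum, the interval contains $0$. Both $\log p$ and $\log(1-p)$ are $1$-Lipschitz functions of $\theta(p)$. So $x_i/y_i$ and $(1-x_i)/(1-y_i)$ lie in $[e^{-\epsilon},e^\epsilon]$. In particular both ratios are at least $1-\epsilon$, which says that $y_i+(x_i-y_i)/\epsilon\in[0,1]$.
\end{proof}

Suppose that $x$ is close to $q$, and let $\pi$ be an assignment with marginals $y=y(q)$. An \emph{ordinary round} is played as follows. Follower $j$ plays $\pi_j$. The leader tosses a private fair coin.
\begin{itemize}
\item On heads she plays $\pi_1$. We call this a \emph{probe} of $\pi_1$.
\item On tails she draws an independent $m$-set $B'$ with inclusion probabilities $x'=y+2m(x-y)\in\cP$. She takes a bijection $\phi$ from $\{\pi_1,\dots,\pi_m\}$ to $B'$ that fixes their intersection and depends only on the two unordered sets. She plays $\phi(\pi_1)$.
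\end{itemize}

\begin{lemma}\label{lem:steer}
An ordinary round has no collision, and arm $i$ is occupied with probability exactly $x_i$. It is probed with probability $y_i/(2m)$.
\end{lemma}

\begin{proof}
The arm $\phi(\pi_1)$ either equals $\pi_1$ or lies outside $\{\pi_1,\dots,\pi_m\}$, so there is no collision. By exchangeability, $\phi(\pi_1)$ is uniform in $B'$ given the two sets. The occupation probabilities are therefore $\frac{m-1}my+\frac1{2m}y+\frac1{2m}x'=x$.
\end{proof}

\subsection{The leader's learning rule}\label{sec:learner}

We use two regularizers, indexed by $\alpha\in\{3/2,2\}$:
\[
\psi(p)=-4\sqrt{v(p)}\quad(\alpha=3/2),\qquad \psi(p)=(2p-1)\theta(p)\quad(\alpha=2).
\]
In both cases $\psi''=v^{-\alpha}$, and $\psi'$ maps $(0,1)$ onto $\R$. They are symmetric variants of the regularizer of \citet{AB09} and of the log-barrier (see \citealp{WL18}). Regularizing both $p$ and $1-p$ is also done by \citet{ZLW19}.

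Let $\Psi(x)=\sum_i\psi(x_i)$. Given loss estimates $\tl_s$ and a rate $\eta>0$, the leader computes
\[
x_t=\arg\min_{x\in\cP}\ \Psi(x)+\eta\sum_{s<t}\langle x,\tl_s\rangle .
\]
Then $x_1$ is constant, $x_t\in(0,1)^K$, and there is a scalar $\lambda_t$ with
\[
\psi'(x_{t+1,k})=\psi'(x_{t,k})-\eta\tl_t(k)+\lambda_t\qquad\text{for all }k.
\]
Write $v_{t,k}=v(x_{t,k})$ and $\theta_t=\theta(x_t)$.

\begin{lemma}\label{lem:step}
Suppose that $\tl_t$ vanishes outside one arm $i$, and that $\sigma:=\eta|\tl_t(i)|v_{t,i}^{\alpha-1}\le1/16$. Then $\lambda_t$ lies between $0$ and $\eta\tl_t(i)$, and
\begin{gather*}
|x_{t+1,i}-x_{t,i}|\le4\sigma v_{t,i},\qquad \|\theta_{t+1}-\theta_t\|_\infty\le8\sigma,\qquad |\lambda_t|\sum_kv_{t,k}^\alpha\le17\sigma v_{t,i},\\
|\theta_{t+1,k}-\theta_{t,k}|\le2|\lambda_t|v_{t,k}^{\alpha-1}\quad\text{for }k\ne i.
\end{gather*}
\end{lemma}

\begin{proof}
Drop the index $t$ and write $\Delta$ for increments. In terms of the variable $\theta$ we have $dp/d\theta=v$ and $d\psi'/d\theta=v^{1-\alpha}$, and $\log v$ is $1$-Lipschitz. So if $|\Delta\theta_k|\le1/2$, then
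\begin{equation}\label{eq:compare}
|\Delta x_k|/v_k\quad\text{and}\quad v_k^{\alpha-1}|\Delta\psi'(x_k)|\quad\text{are both within a factor $2$ of}\quad|\Delta\theta_k|.
\end{equation}
If $|\Delta\theta_k|>1/2$, both quantities exceed $1/4$ by monotonicity. Hence \eqref{eq:compare} holds as soon as one of them is at most $1/4$.

The sum of the coordinates is preserved. This forces $\lambda$ to lie between $0$ and $\eta\tl(i)$, and it gives $\sum_{k\ne i}|\Delta x_k|=|\Delta x_i|$. In particular $|\Delta\psi'(x_k)|\le\eta|\tl(i)|$ for all $k$.

If $v_k\le v_i$, then \eqref{eq:compare} gives $|\Delta\theta_k|\le2\sigma$. Taking $k=i$ we get $|\Delta x_i|\le4\sigma v_i$. If $v_k>v_i$, then $|\Delta x_k|\le|\Delta x_i|\le4\sigma v_k$, and \eqref{eq:compare} gives $|\Delta\theta_k|\le8\sigma$. Thus \eqref{eq:compare} holds for every $k$.

For $k\ne i$ it yields $|\Delta\theta_k|\le2|\lambda|v_k^{\alpha-1}$ and $|\lambda|v_k^\alpha\le4|\Delta x_k|$. Sum the latter over $k\ne i$, and add $|\lambda|v_i^\alpha\le\sigma v_i$.
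\end{proof}

Suppose that the hypothesis of Lemma \ref{lem:step} always holds. In any round where $\E_t|\tl_t(i)|\le1$ for all $i$, taking expectations gives
\begin{equation}\label{eq:move}
\E_t|\lambda_t|\le17\eta,\qquad \E_t\|\theta_{t+1}-\theta_t\|_1\le42\eta\sum_kv_{t,k}^{\alpha-1}.
\end{equation}
We also recall the be-the-leader inequality $\sum_{t\le\tau}\langle x_{t+1}-u,\tl_t\rangle\le(\Psi(u)-\Psi(x_1))/\eta$, which follows by induction on $\tau$ from the definition of $x_t$. With Lemma \ref{lem:step} it gives, for all $\tau$ and all $u\in\cP$,
\begin{equation}\label{eq:ftrl}
\sum_{t\le\tau}\langle x_t-u,\tl_t\rangle\le\frac{\Psi(u)-\Psi(x_1)}\eta+4\eta\sum_{t\le\tau}\sum_iv_{t,i}^\alpha\,\tl_t(i)^2 .
\end{equation}

\subsection{Maintaining the summary}

Take $\alpha=3/2$ and
\[
\eta=\frac1{m\sqrt{T\lceil\log_2m\rceil}},\qquad \gamma=\frac{64m\eta^2}{\delta^2},\qquad \kappa=\frac\delta{3\sqrt{mK}} .
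\]
All players hold a summary $q$, initially $\theta_1$, and counters $c_1,\dots,c_K$, initially $0$. In each round they draw an assignment $\pi$ with marginals $y=y(q)$ from the shared randomness. Unless a message is under way, they play an ordinary round for $x_t$. The leader then uses the implicit exploration estimate of \citet{KNVM14},
\[
\tl_t(i)=\frac{\ell_t(i)\,\mathbf 1\{i\text{ is probed}\}}{p_{t,i}+\gamma},\qquad p_{t,i}=\frac{y_i}{2m}.
\]
During messages $\tl_t=0$.

Let $\zeta_k=(\theta(x_k)-q_k)/\delta$, where $x$ is the leader's current point. Let $w_k=\sqrt{y_k/(mK)}$, so that $\sum_kw_k\le1$. The leader also records the sum $D$ of $\lambda_t/\kappa$ over the rounds since her last message.

Consider the end of an ordinary round, and let $i$ be the arm $\pi_1$ of that round. Every player knows $i$. If now $\zeta_i<-1$ or $D\ge1$, the leader sends a message with three items.
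\begin{enumerate}
\item One bit saying whether $\zeta_i<-1$. If so, $q_i$ is decreased by $\delta$.
\item The integer $\lceil D\rceil$ in unary. Every counter $c_k$ is increased by $w_k\lceil D\rceil$.
\item For each $k$ with $c_k\ge1$, in increasing order, two bits giving the least $a\in\{0,1,2,3\}$ with $\zeta_k-a\le1$. Then $q_k$ is increased by $a\delta$, and $c_k$ is reset to $0$.
\end{enumerate}
The vectors $y$ and $w$ are recomputed only when the message ends. The counters are common knowledge, so the followers can parse the message and know when it ends.

\begin{lemma}\label{lem:bits}
The messages are well defined, and $x_t$ is close to $q$ in every ordinary round. The expected total length of the messages is $O(\eta Tm\sqrt{mK})$.
\end{lemma}

\begin{proof}
We prove by induction that, at the start of each ordinary round,
\begin{equation}\label{eq:inv}
0\le D<1,\qquad 0\le c_k<1,\qquad -1\le\zeta_k\le1+c_k+w_kD\quad\text{for all }k.
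\end{equation}
This implies closeness. By Lemma \ref{lem:close} it also implies $x_{t,k}\le2y_k=4mp_{t,k}$. The step of Lemma \ref{lem:step} therefore satisfies
\[
\sigma\le\frac{2\eta\sqrt{mp_{t,i}}}{p_{t,i}+\gamma}\le\eta\sqrt{m/\gamma}=\delta/8 .
\]
So the lemma applies, and each $\zeta_k$ changes by at most $1$. Since $0\le\lambda_t\le\eta\tl_t(i)$, the coordinate $\zeta_i$ can only decrease and the others can only increase. For $k\ne i$ the increase is at most $2\lambda_t\sqrt{2y_k}/\delta\le w_k\lambda_t/\kappa$.

After the round we thus still have $\zeta_k\le1+c_k+w_kD$. We also have $-2\le\zeta_k\le4$, so that item 3 is well defined, and only $\zeta_i$ can be below $-1$. If no message is sent, \eqref{eq:inv} holds. Otherwise item 1 restores the lower bound, and item 2 gives $\zeta_k\le1+c_k$. Item 3 gives $\zeta_k\le1$ for each arm whose counter is reset, with $\zeta_k>0$ if $a\ge1$. This proves \eqref{eq:inv}.

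Now let $V=\sum_t\|\theta_{t+1}-\theta_t\|_1/\delta$ and $\Lambda=\sum_t\lambda_t/\kappa$. The quantity $\sum_k\max(-\zeta_k,0)$ starts at $0$, drops by $1$ at each correction in item 1, and is not raised by item 3. So there are at most $V$ such corrections, and at most $V+\Lambda$ messages. The integers $\lceil D\rceil$ then sum to at most $V+2\Lambda$. Since $\sum_kw_k\le1$, this also bounds the number of counter resets. The total length is therefore $O(V+\Lambda)$. Finally apply \eqref{eq:move} with $\sum_k\sqrt{v_{t,k}}\le\sqrt{mK}$.
\end{proof}

\subsection{From messages to collisions}\label{sec:broadcast}

One bit is broadcast in $\lceil\log_2m\rceil$ rounds. In the $s$-th of them, the players $j\le2^{s-1}$ already know the bit. If it is $1$ and $j+2^{s-1}\le m$, such a player $j$ plays $\pi_{j+2^{s-1}}$. In all other cases a player plays her own coordinate of $\pi$. Player $j+2^{s-1}$ reads the bit from her collision indicator.

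Each message is preceded by the bit $1$. Ordinary rounds have no collisions. So the first collision that a follower meets tells her that a message has begun, and her label tells her when it began. Until then she is only required to play her own coordinate of $\pi$, as she would have done anyway. Each bit costs at most $m\lceil\log_2m\rceil$ in regret.

\subsection{Proof summary}

We now prove Theorem \ref{thm:shared}. We may assume that $T\ge mK$, since otherwise $R_T\le mT\le m^{3/2}\sqrt{KT}$. Let $u$ be the indicator of a set $B$. By Lemma \ref{lem:steer}, an ordinary round has conditional expected regret $\langle x_t-u,\ell_t\rangle$. From $x_{t,i}\le4mp_{t,i}$ we get
\[
\langle x_t-u,\ell_t\rangle\le\E_t\langle x_t-u,\tl_t\rangle+4m\gamma K,\qquad
\E_t\sum_iv_{t,i}^{3/2}\tl_t(i)^2\le4m\sqrt{mK}.
\]
Also $\Psi(u)-\Psi(x_1)\le4\sqrt{mK}$. Combining \eqref{eq:ftrl} with the cost of the messages from Lemma \ref{lem:bits},
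\[
R_T=O\Big(\frac{\sqrt{mK}}\eta+\eta Tm^2\sqrt{mK}\log m+m\gamma KT\Big).
\]
The first two terms are $O(m^{3/2}\sqrt{KT\log m})$. The last is $O(m^2K)=O(m^{3/2}\sqrt{KT})$. \qed

\subsection{Replacing the shared randomness by a seed}\label{sec:prg}

We use the sampling argument of \citet{New91}, which \citet{BLPS20} applied to oblivious adversaries. Let $G$ be a table that assigns to each $z\in\{0,1\}^n$ a realization $G(z)$ of the shared randomness. The table is part of the strategy, so the adversary knows it. The leader draws $z$ uniformly and broadcasts it as in Section \ref{sec:broadcast}, with $\pi=(1,\dots,m)$. In the remaining rounds the players run the strategy of Theorem \ref{thm:shared} with $G(z)$.

Draw the entries of $G$ independently, and fix an adversary and a set $B$. The expected regret given $G$ and the seed $z$ depends on $G$ only through $G(z)$. These $2^n$ numbers are therefore independent, and they lie in $[-mT,mT]$. By Theorem \ref{thm:shared}, their means are at most a common bound
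\[
R^\circ=O(m^{3/2}\sqrt{KT\log m})+nm\lceil\log_2m\rceil .
\]
By Hoeffding's inequality, their average exceeds $R^\circ+1$ with probability at most $\exp(-2^n/(2m^2T^2))$. By \eqref{eq:count}, this is less than $1/\cN$ for some $n=O(S+m\log(KT))$. Hence one table gives $R_T\le R^\circ+1$ against all adversaries with $S$ bits.

As before we may assume that $T\ge mK$. Then $KT\ge m^3$, and so $m^2\log m\log(KT)=O(m^{3/2}\sqrt{KT\log m})$. This proves Theorem \ref{thm:with}. \qed

\section{Proof of Theorem \ref{thm:without}}\label{sec:without}

Sections \ref{sec:followers}--\ref{sec:regret} give a strategy with shared randomness, which we call the \emph{main program}. Section \ref{sec:seed} explains how the players agree on a seed, and Section \ref{sec:table} fixes the table.

Write $g_t=1-\ell_t\in\{0,1\}^K$ for the rewards. A player \emph{succeeds} when she observes loss $0$, in which case she knows that she was alone on her arm. The players measure time by counting successes. The next lemma says that such clocks agree.

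\begin{lemma}\label{lem:clock}
Let $X_t,Y_t\in\{0,1\}$ be adapted, with $\E_tX_t=\E_tY_t$. The probability that some interval of rounds has $\sum X_t\ge9N$ and $\sum Y_t<N$ is at most $2T^2e^{-N}$.
\end{lemma}

\begin{proof}
Fix an interval, and let $\mu=\sum\E_tX_t$ over it. Both $\exp(\sum X_t-2\mu)$ and $\exp(\mu/2-\sum Y_t)$ have mean at most $1$. So outside an event of probability $2e^{-N}$ we have $\sum X_t\le2\mu+N\le4\sum Y_t+5N$. Take a union bound over intervals.
\end{proof}

The main program uses $\alpha=2$ and
\[
N=\lceil10m\log(KT)\rceil,\qquad \eta=\min\Big\{\sqrt{\frac K{m^3T}},\ \frac\delta{240mNK}\Big\}.
\]
The players need not start it together. Each may start at a stopping time, provided that the leader is last and that a player does not use the shared randomness before she starts. We set $\tl_t=0$ until the leader starts.

\subsection{The followers' algorithm}\label{sec:followers}

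The summary goes through versions $q^0=\theta_1,q^1,q^2,\dots$. A \emph{message} is a triple $M=(\nu+1,i,\pm)$ with $\nu<T$. It says that $q^{\nu+1}$ is obtained by adding $\pm\delta$ to coordinate $i$ of $q^\nu$. There are $2KT$ possible messages. Put $y^\nu=y(q^\nu)$.

In each round the shared randomness defines assignments $\pi^0,\pi^1,\dots$, as follows. The first is uniform. With probability $1-\delta$ an independent coin says \emph{keep}, and then $\pi^{\nu+1}=\pi^\nu$. Otherwise $\pi^{\nu+1}$ is a fresh assignment with marginals $y^\nu+(y^{\nu+1}-y^\nu)/\delta$, which lies in $\cP$ by Lemma \ref{lem:close}. By induction $\pi^\nu$ is an assignment with marginals $y^\nu$, and anyone who knows $q^0,\dots,q^\nu$ can compute it. This is the coupling of \citet{GVW10}, applied across versions instead of across rounds. The shared randomness also provides, for each possible message $M$, an independent uniform label $h_t(M)\in[2m]$.

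Follower $j$, when she holds version $\nu$, plays $\pi^\nu_j$. Once she has had at least $N$ successes with this version, she looks after each round for a message $M=(\nu+1,i,\pm)$ such that $h_t(M)\ne j$ at each of her last $N$ successes. If there is one, she \emph{accepts} it and moves to version $\nu+1$. Ties are broken in a fixed order.

\subsection{The leader's algorithm}

The leader repeats the following cycle. She plays one ordinary round for $x_t$, using the assignment $\pi^\nu$ of her current version. She then \emph{inspects} the arms $i=1,\dots,K$ in turn, which by itself takes no time. If $|\theta_{t,i}-q^\nu_i|>\delta$ at the inspection of $i$, she \emph{issues} the message $M$ that moves $q^\nu_i$ towards $\theta_{t,i}$. She transmits it before inspecting the next arm.

In a transmission round, let $h=h_t(M)$. The leader plays $\pi^\nu_h$ if $2\le h\le m$, and $\pi^\nu_1$ otherwise. The round counts as a probe of $\pi_1^\nu$ if $h>m$ and the coin between versions $\nu$ and $\nu+1$ says keep. After $9N$ successful probes the transmission ends, and she moves to version $\nu+1$.

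The probability $p_{t,i}$ of probing $i$ is $y_i^\nu/(2m)$ in an ordinary round and $(1-\delta)y^\nu_i/(2m)$ in a transmission round. The leader learns in both kinds of round, with
\[
\tl_t(i)=-\frac{\mathbf 1\{i\text{ is probed successfully}\}}{p_{t,i}} .
\]

\begin{lemma}\label{lem:track}
The point $x_t$ is always close to the leader's current version. Moreover $x_{t,i}\le3mp_{t,i}$, and the hypothesis of Lemma \ref{lem:step} always holds.
\end{lemma}

\begin{proof}
We argue by induction on time. While closeness holds, $x_{t,i}\le e^{1/4}y^\nu_i\le3mp_{t,i}$. A successful probe then has $\sigma\le3\eta m\le1/16$, and it moves each coordinate of $\theta_t$ by at most $24\eta m\le\delta/(10NK)$. Other rounds do not move $\theta_t$.

At most $9NK+1$ successful probes occur before the first inspection of an arm $i$, or between two consecutive inspections of it. So $\theta_{t,i}$ drifts by at most $\delta$ in such a period. If the error $|\theta_{t,i}-q_i|$ is at most $2\delta$ at an inspection, then after the correction decided there (if any) it is at most $\delta$ plus the subsequent drift. The error is thus at most $2\delta$ at every inspection, and at most $3\delta$ at all times.
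\end{proof}

\subsection{Regret of the main program}\label{sec:regret}

We distinguish two kinds of \emph{failure}: a follower accepts a message that has not been issued, or a transmission ends before all followers have accepted it. In the analysis we halt the game at the first failure. Until then, all followers hold the leader's version $\nu$ in ordinary rounds, and they hold $\nu$ or $\nu+1$ in transmission rounds. The next lemma remains true, with the same proof, if the game is also halted at some other stopping time.

\begin{lemma}\label{lem:main}
Against any adaptive adversary, a failure has probability $O(1/(mT))$. The expected regret against any set $B$, from the leader's start until the game halts or ends, is
\[
O\big(m^{3/2}\sqrt{KT}\log(KT)+m^3K^2\log^2(KT)\big).
\]
\end{lemma}

\begin{proof}
\emph{Failures.} Fix a message $M$ and a follower $j$. Until $M$ is issued, $h_t(M)$ has no effect on the actions of round $t$. Its values at the successive successes of $j$ are therefore independent and uniform. The probability that $N$ consecutive ones differ from $j$ is at most $Te^{-N/(2m)}$. By a union bound over $M$ and $j$, the first kind of failure has probability at most $2(KT)^{-3}$.

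In a transmission round, let $Z^j_t$ be the indicator that the round is a probe and $g_t(\pi_j^\nu)=1$. Set $Z_t^j=0$ in other rounds. In a probe all players follow $\pi^\nu$, so $Z^j_t=1$ implies that $j$ succeeds. By exchangeability, $\E_tZ^j_t=\E_tZ^1_t$. Suppose that the transmission of $M$ ends and $j$ has not accepted. The leader was on $j$'s arm whenever $h_t(M)=j$, so every success of $j$ during the transmission had $h_t(M)\ne j$. There were thus fewer than $N$ of them. Hence $\sum Z^j_t<N$, while $\sum Z^1_t=9N$. By Lemma \ref{lem:clock}, the second kind of failure has probability at most $2mT^2e^{-N}$.

\emph{Cost of transmissions.} In an ordinary round the expected reward of the team is $\langle x_t,g_t\rangle$, by Lemma \ref{lem:steer}. Consider a transmission round and write $y=y^\nu$. When the coin says keep, the team collects the rewards of all arms of $\pi^\nu$, except those of $\pi^\nu_1$ and $\pi^\nu_h$ when $2\le h\le m$. Its expected reward is therefore at least $(1-\delta)(1-1/m)\langle y,g_t\rangle$. By Lemma \ref{lem:close}, $\langle x_t,g_t\rangle\le(1+1/m)\langle y,g_t\rangle$. The shortfall is at most
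\[
\Big(\frac2m+\delta\Big)\langle y,g_t\rangle\le5\cdot\frac{1-\delta}{2m}\langle y,g_t\rangle=5\,\E_tZ^1_t .
\]
So the total expected shortfall is at most $45N$ times the expected number of issued messages, however long the transmissions last.

Issuing a message reduces the $\ell_1$ distance from $\theta_t$ to the newest version by $\delta$. The number of messages is thus at most $\sum_t\|\theta_{t+1}-\theta_t\|_1/\delta$. Probes are free of collisions, so $\E_t\tl_t=-g_t$. Now \eqref{eq:move} and $\sum_kv_{t,k}\le m$ bound the expected number of messages by $42\eta mT/\delta$. The total expected shortfall is $O(\eta m^2NT)$.

\emph{Cost of learning.} Let $u$ be the indicator of $B$, and put $u'=(1-1/T)u+x_1/T$. Replacing $u$ by $u'$ changes the comparator's reward by at most $m$. The coordinates of $u'$ lie in $[1/(KT),1-1/(KT)]$, so $\Psi(u')\le K\log(KT)$. Also $\Psi(x_1)\ge0$, and
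\[
\E_t\sum_iv_{t,i}^2\tl_t(i)^2\le\sum_i\frac{x_{t,i}^2}{p_{t,i}}\le3m^2 .
\]
By \eqref{eq:ftrl},
\[
\E\sum_t\langle u-x_t,g_t\rangle\le m+\frac{K\log(KT)}\eta+12\eta m^2T .
\]
Adding the shortfall and substituting $\eta$ and $N$ gives the claim.
\end{proof}

\subsection{Agreeing on a seed}\label{sec:seed}

The seed length $n$ will be fixed in Section \ref{sec:table}, and it satisfies $2^n\ge(KT)^3$. Put
\[
r=4Kn,\qquad L=\lceil2K\log(KT)\rceil .
\]
The table $G$ now has a \emph{row} for each $z\in\{0,1\}^n$. For each round $t$, this row contains an arm $a_t(z)$, a bit $b_t(z,z')$ for every $z'\in\{0,1\}^n$, and one round $\omega_t(z)$ of shared randomness for the main program. In a \emph{random row} all of these entries are independent, and the arms and bits are uniform. Each player $j$ draws a private uniform seed $z_j$.

\paragraph{Follower $j$.} She plays $a_t(z_j)$. Once she has had at least $30n$ successes, she looks after each round for a seed $z'$ such that $b_t(z_j,z')=1$ in at most a quarter of her last $30n$ successes. She \emph{adopts} the first such seed, and starts the main program with $\omega(z')$.

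\paragraph{The leader.} We say that the leader \emph{samples} when she plays a private uniform arm. She proceeds in three stages.
\begin{enumerate}
\item She samples until she has had $r$ successes. She forms the list $\cL$ of all $z$ such that $a_t(z)\ne A_{1,t}$ in each of these $r$ rounds.
\item She \emph{calls} each $z\in\cL$ in turn. During the call, if $b_t(z,z_1)=1$ she plays $a_t(z)$ with probability $7/8$. In all other cases she samples. The call ends after $270n$ successful samples.
\item She starts the main program with $\omega(z_1)$.
\end{enumerate}

The list may contain seeds planted by the adversary. For this reason the next lemma assumes nothing about the rows other than those of the players. Fix an adversary and a set $B$. Let $X\in[-mT,mT]$ be the realized regret against $B$, with the convention that the game ends after stage 1 if $|\cL|>L$.

\begin{lemma}\label{lem:ideal}
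Fix distinct seeds $z_1,\dots,z_m$. Let their rows be independent random rows, and fix all other rows arbitrarily. Then $\E X\le R^\circ$, where
\[
R^\circ=O\big(m^{3/2}\sqrt{KT}\log(KT)+m^3K^2\log^2(KT)+mK^2n\log(KT)\big).
\]
\end{lemma}

\begin{proof}
Entries with time index $t$ are not read before round $t$. In the $m$ random rows they are therefore fresh in that round. We add two more kinds of failure, and halt at the first failure of any kind.

\emph{A follower $j$ adopts some $z'\ne z_1$, or adopts $z_1$ before the call of $z_j$ begins.} In both cases the bits $b_t(z_j,z')$ concerned have no effect on the actions of their own round. Their values at the successes of $j$ are thus independent fair bits. By Hoeffding's inequality and a union bound, this failure has probability at most $mT2^ne^{-30n/8}\le mTe^{-n}$.

\emph{The call of some $z_j$ ends before $j$ adopts $z_1$.} Consider a round of this call before adoption. The follower can succeed only if the leader samples. Given the past and this event, the two players are on independent uniform arms, independently of the other players and of $b_t(z_j,z_1)$. This has two consequences. First, a success of $j$ and a successful sample have the same conditional probability. By Lemma \ref{lem:clock}, the call ends without adoption and with fewer than $30n$ successes of $j$ with probability at most $2T^2e^{-30n}$. Second, given the past and a success of $j$, the bit $b_t(z_j,z_1)$ equals $1$ with probability $\frac{1/16}{1/2+1/16}=\frac19$. By Hoeffding's inequality, more than a quarter of the first $30n$ such bits equal $1$ with probability at most $\exp(-60n(5/36)^2)\le e^{-n}$.

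Together with Lemma \ref{lem:main}, this shows that a failure has probability $O(1/(mT))$. The rounds after a failure thus contribute $O(1)$ to $\E X$.

Suppose that no failure occurs in stages 1 and 2. Follower $j$ plays $a_t(z_j)$ throughout stage 1, and the leader is alone whenever she succeeds. So $z_j\in\cL$. Hence all followers have adopted $z_1$ by the time stage 3 begins, and Lemma \ref{lem:main} bounds the regret of that stage.

Finally consider a round of stage 1 or 2 before any failure. Its regret is at most $\|g_t\|_1$. The leader samples with conditional probability at least $1/8$. Given this, each follower's arm is uniform, since it is either $a_t(z_j)$ or $\pi^0_j$. Each arm is then free of followers with probability at least $1-(m-1)/K\ge1/m$. So a successful sample has conditional probability at least $\|g_t\|_1/(8mK)$. There are at most $r+270nL$ successful samples. The two stages therefore cost at most $8mK(r+270nL)=O(mK^2n\log(KT))$ in expectation.
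\end{proof}

\subsection{Fixing the table}\label{sec:table}

Let $G$ have independent random rows. We first bound the list size. There are at most $(KT)^r$ ways to choose $r$ distinct rounds and an arm in each. A random row avoids all the chosen arms with probability $(1-1/K)^r$. So the probability that some choice is avoided by $L$ rows is at most
\[
(KT)^r\,2^{nL}e^{-rL/K}\le e^{-nL}\le\frac14 .
\]
Outside this event, $|\cL|\le L$ in every possible play, and $X$ is the regret of the whole game.

The argument of Section \ref{sec:prg} does not apply, because a play now depends on all rows. We use instead a moment argument of the kind known as a multi-instance reduction \citep{IK10,CGLQ20}. Let $J=\lceil2mT\log(4\cN)\rceil$, and let $n$ be the least integer with
\[
2^n\ge(KT)^3\qquad\text{and}\qquad \epsilon:=mJ(L+3m+2)2^{-n}\le\frac1{mT}.
\]
By \eqref{eq:count}, $n=O(S+m\log(KT))$.

Fix an adversary and a set $B$. Put $Y=1+X/(mT)\in[0,2]$ and $\Phi(G)=\E[Y\mid G]$. Play the game $J$ times with the same table, but with independent seeds and private randomness. Then
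\[
\E\,\Phi(G)^J=\E[Y_1\cdots Y_J].
\]

We reveal the table only as these plays require. In each play we \emph{expose} the rows of the $m$ seeds and the row of every adopted seed. At the end of stage 1 we go through all seeds in a fixed order. For each we \emph{test} whether it belongs to $\cL$, and we expose its row if it does. We stop as soon as $L+1$ members have been found. This information and the players' private randomness determine the play. At most $L+2m+1$ rows are exposed in each play.

Condition on everything revealed in the earlier plays. Each test and each exposure concerned a single row, so the unexposed rows are still independent. Each of them is a random row conditioned on having failed at most $J$ given tests. A random row passes a given test with probability $(1-1/K)^r\le2^{-n}$. So the law of an unexposed row is within total variation distance $J2^{-n}$ of that of a random row.

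The seeds of the next play are distinct and unexposed, except with probability at most $m(J(L+2m+1)+m)2^{-n}$. Given such seeds, and given all the other rows, their $m$ rows are within distance $mJ2^{-n}$ of independent random rows. These two errors sum to at most $\epsilon$. By Lemma \ref{lem:ideal}, the conditional mean of $Y$ in the next play is at most
\[
1+\frac{R^\circ}{mT}+2\epsilon\le\beta:=1+\frac{R^\circ+2}{mT}.
\]
Since $Y\ge0$, it follows that $\E\,\Phi(G)^J\le\beta^J$. By Markov's inequality,
\[
\mathbb P\Big(\Phi(G)>\Big(1+\frac1{mT}\Big)\beta\Big)\le\Big(1+\frac1{mT}\Big)^{-J}\le\frac1{4\cN}.
\]

Take a union bound over the $\cN$ pairs and the event of a long list. With probability at least $1/2$, the table has short lists and satisfies $\Phi(G)\le(1+1/(mT))\beta$ for every pair. Fix such a table. Against every adversary with $S$ bits of memory,
\[
R_T\le mT\Big(\Big(1+\frac1{mT}\Big)\beta-1\Big)\le2R^\circ+5 .
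\]
Substituting $n=O(S+m\log(KT))$ into $R^\circ$ proves Theorem \ref{thm:without}. \qed

\begin{thebibliography}{99}

\bibitem[Alatur et~al.(2020)]{ALK20}
P.~Alatur, K.~Y. Levy, and A.~Krause.
Multi-player bandits: The adversarial case.
\emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Audibert and Bubeck(2009)]{AB09}
J.-Y. Audibert and S.~Bubeck.
Minimax policies for adversarial and stochastic bandits.
In \emph{COLT}, 2009.

\bibitem[Audibert et~al.(2014)]{ABL14}
J.-Y. Audibert, S.~Bubeck, and G.~Lugosi.
Regret in online combinatorial optimization.
\emph{Mathematics of Operations Research}, 39:31--45, 2014.

\bibitem[Auer et~al.(2002)]{ACFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Bavly and Neyman(2014)]{BN14}
G.~Bavly and A.~Neyman.
Online concealed correlation and bounded rationality.
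\emph{Games and Economic Behavior}, 88:71--89, 2014.

\bibitem[Boursier and Perchet(2024)]{BP24}
E.~Boursier and V.~Perchet.
A survey on multi-player bandits.
\emph{Journal of Machine Learning Research}, 25(137):1--45, 2024.

\bibitem[Bubeck et~al.(2020)]{BLPS20}
S.~Bubeck, Y.~Li, Y.~Peres, and M.~Sellke.
Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without.
In \emph{COLT}, PMLR 125:961--987, 2020. arXiv:1904.12233.

\bibitem[Chung et~al.(2020)]{CGLQ20}
K.-M. Chung, S.~Guo, Q.~Liu, and L.~Qian.
Tight quantum time-space tradeoffs for function inversion.
In \emph{FOCS}, 2020. arXiv:2006.05650.

\bibitem[Gan(2026)]{Gan26}
C.~Gan.
Square-root regret for adversarial multiplayer bandits without collision information or shared randomness.
arXiv:2610.05688, 2026.

\bibitem[Geulen et~al.(2010)]{GVW10}
S.~Geulen, B.~V\"ocking, and M.~Winkler.
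Regret minimization for online buffering problems using the weighted majority algorithm.
In \emph{COLT}, pages 132--143, 2010.

\bibitem[Gossner and Tomala(2007)]{GT07}
O.~Gossner and T.~Tomala.
Secret correlation in repeated games with imperfect monitoring.
\emph{Mathematics of Operations Research}, 32(2):413--424, 2007.

\bibitem[Impagliazzo and Kabanets(2010)]{IK10}
R.~Impagliazzo and V.~Kabanets.
Constructive proofs of concentration bounds.
In \emph{APPROX-RANDOM}, 2010.

\bibitem[Koc\'ak et~al.(2014)]{KNVM14}
T.~Koc\'ak, G.~Neu, M.~Valko, and R.~Munos.
Efficient learning by implicit exploration in bandit problems with side observations.
In \emph{NIPS}, 2014.

\bibitem[Lai et~al.(2008)]{LJP08}
L.~Lai, H.~Jiang, and H.~V. Poor.
Medium access in cognitive radio networks: A competitive multi-armed bandit framework.
In \emph{Asilomar Conference on Signals, Systems and Computers}, pages 98--102, 2008.

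\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
T.~Lattimore and Cs.~Szepesv\'ari.
\emph{Bandit Algorithms}.
Cambridge University Press, 2020.

\bibitem[Liu and Zhao(2010)]{LZ10}
K.~Liu and Q.~Zhao.
Distributed learning in multi-armed bandit with multiple players.
\emph{IEEE Transactions on Signal Processing}, 58(11):5667--5681, 2010.

\bibitem[Maurer(1992)]{Mau92}
U.~Maurer.
Conditionally-perfect secrecy and a provably-secure randomized cipher.
\emph{Journal of Cryptology}, 5(1):53--66, 1992.

\bibitem[Newman(1991)]{New91}
I.~Newman.
Private vs.\ common random bits in communication complexity.
\emph{Information Processing Letters}, 39(2):67--71, 1991.

\bibitem[Nisan and Zuckerman(1996)]{NZ96}
N.~Nisan and D.~Zuckerman.
Randomness is linear in space.
\emph{Journal of Computer and System Sciences}, 52(1):43--52, 1996.

\bibitem[Peretz(2013)]{Per13}
R.~Peretz.
Correlation through bounded recall strategies.
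\emph{International Journal of Game Theory}, 42, 2013.

\bibitem[Shi and Shen(2021)]{SS21}
C.~Shi and C.~Shen.
On no-sensing adversarial multi-player multi-armed bandits with collision communications.
\emph{IEEE Journal on Selected Areas in Information Theory}, 2021. arXiv:2011.01090.

\bibitem[Wei and Luo(2018)]{WL18}
C.-Y. Wei and H.~Luo.
More adaptive algorithms for adversarial bandits.
In \emph{COLT}, 2018.

\bibitem[Zimmert et~al.(2019)]{ZLW19}
J.~Zimmert, H.~Luo, and C.-Y. Wei.
Beating stochastic and adversarial semi-bandits optimally and simultaneously.
In \emph{ICML}, 2019.

\end{thebibliography}
\end{document}
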